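\documentclass[a4paper,10pt]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Correlations of real zeros, one zero at a time]{Correlations of real zeros of random polynomials with a coefficient density, one zero at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the G\"otze--Kaliada--Zaporozhets formula for the correlation functions of the real zeros of a random polynomial whose real coefficients have a joint density. The proof divides out the zeros one by one, and needs only Tonelli's theorem and substitution in one variable.
\end{abstract}

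\maketitle

\section{Introduction}
Let $n\geq1$, and let the coefficients of the polynomial
\[
G(z)=\xi_0+\xi_1z+\dots+\xi_nz^n
\]
be real random variables with a joint Borel density $f:\R^{n+1}\to[0,\infty)$. Write $\mu(B)$ for the number of distinct zeros of $G$ in a set $B\subset\R$. For $1\leq k\leq n$, a nonnegative Borel function $\rho_k$ on $\R^k$ is a \emph{$k$-point correlation function} of the real zeros if
\begin{equation}\label{eq-def}
\E\left[\prod_{i=1}^k\mu(B_i)\right]=\int_{B_1\times\dots\times B_k}\rho_k(x_1,\dots,x_k)\,dx_1\dots dx_k
\end{equation}
whenever $B_1,\dots,B_k$ are pairwise disjoint Borel sets. Countably many such products cover almost all of $\R^k$, and the left-hand side is at most $n^k$. So a function satisfying~\eqref{eq-def} is unique and finite almost everywhere.

Correlation functions are usually computed from the Kac--Rice formula (see, e.g.,~\cite{BD97}). For independent coefficients with arbitrary densities, G\"otze, Kaliada and Zaporozhets~\cite[Theorem~2.3]{GKZ16} expressed $\rho_k$ through elementary symmetric polynomials. They invert a Vandermonde matrix to write $k$ coefficients as functions of $k$ zeros, compute the Jacobian of this map, and apply the coarea formula in $\R^k$. This gives an intermediate formula, stated earlier in~\cite{dZ05}, which a further change of variables brings to the final form. The same scheme is followed in~\cite{GKZ16b,GKZ20}, where the result is extended to non-real zeros; we consider real zeros only.

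Another possible route is to apply the multidimensional area formula to the map that multiplies $k$ linear factors by a cofactor. One then has to evaluate its Jacobian in terms of a resultant, as is done in~\cite[Lemma~2.5]{dK17} for $k=2$. For related computations over the $p$-adic numbers, see~\cite[Section~2.4]{BCFG22} and~\cite{xC22}.

The purpose of this note is to show that the area and coarea formulas, the Vandermonde matrix and the resultant can all be dropped, because \emph{the case $k=1$ implies the general case}. Dividing out a zero $x$ leaves a polynomial $Q$ of lower degree, and Lebesgue measure on the coefficients acquires the weight $|Q(x)|$ (Lemma~\ref{lem-one}). This holds for every nonnegative integrand, so it can be applied again to $Q$. The weights then multiply to give the formula. It matters here that $f$ is not required to be a product, since the first division destroys that property.

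The case $k=1$ is not new, although we prove it in full. Counting zeros on intervals of monotonicity is a classical device, familiar from Banach's indicatrix theorem and from Kac~\cite{mK43}. Solving for the constant term is the case $k=1$ of the argument in~\cite{GKZ16}; see also~\cite[Section~3]{WMHL26}. Passing to the coefficients of the quotient is also taken from~\cite{GKZ16}, where the idea is attributed to Koleda. The possibility of allowing a joint density is pointed out in~\cite{GKZ16} as well. Our contribution is the induction, which we have not seen used for this formula.

\section{Main result}
We identify the space $\cP_m$ of real polynomials of degree at most $m$ in the variable $z$ with the space $\R^{m+1}$ of their coefficients. Integrals over $\cP_m$ are taken with respect to Lebesgue measure, and $f$ is regarded as a function on $\cP_n$. For $\bx=(x_1,\dots,x_k)\in\R^k$ put
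\[
W_\bx(z)=\prod_{i=1}^k(z-x_i),\qquad \Delta(\bx)=\prod_{1\leq i<j\leq k}|x_i-x_j|.
\]
Empty products equal $1$, and $0\cdot\infty=0$.

\begin{theorem}\label{thm-main}
For any joint density $f$ and any $1\leq k\leq n$, the real zeros of $G$ have the $k$-point correlation function
\begin{equation}\label{eq-main}
\rho_k(\bx)=\Delta(\bx)\int_{\cP_{n-k}}f(W_\bx Q)\prod_{i=1}^k|Q(x_i)|\,dQ.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec-proof}. To write~\eqref{eq-main} in coordinates, let $\sigma_l(\bx)$ be the $l$-th elementary symmetric polynomial, with $\sigma_0=1$ and $\sigma_l=0$ for $l<0$ or $l>k$. By Vieta's formulas, if $Q(z)=\sum_{j=0}^{n-k}t_jz^j$, then the coefficient of $z^i$ in $W_\bx Q$ is
\begin{equation}\label{eq-coef}
a_i=\sum_{j=0}^{n-k}(-1)^{k-i+j}\sigma_{k-i+j}(\bx)\,t_j.
\end{equation}
Thus for a product density, Theorem~\ref{thm-main} is exactly the main theorem of~\cite{GKZ16}.

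\begin{corollary}[{\cite[Theorem~2.3]{GKZ16}}]\label{cor-ind}
If $\xi_0,\dots,\xi_n$ are independent with densities $f_0,\dots,f_n$, then for $1\leq k\leq n$
\begin{align*}
\rho_k(\bx)=\Delta(\bx)\int_{\R^{n-k+1}}&\prod_{i=0}^nf_i\Bigg(\sum_{j=0}^{n-k}(-1)^{k-i+j}\sigma_{k-i+j}(\bx)t_j\Bigg)\\
&\times\prod_{i=1}^k\Bigg|\sum_{j=0}^{n-k}t_jx_i^j\Bigg|\,dt_0\dots dt_{n-k}.
\end{align*}
\end{corollary}

The intermediate formula of~\cite{dZ05} and~\cite[Theorem~2.1]{GKZ16} plays no part in our proof, but it follows from the result.

\begin{corollary}\label{cor-eta}
Under the assumptions of Corollary~\ref{cor-ind}, let $x_1,\dots,x_k$ be distinct, and choose $\eta_0,\dots,\eta_{k-1}$ so that $G_\bx(z)=\sum_{j<k}\eta_jz^j+\sum_{j\geq k}\xi_jz^j$ vanishes at these points. Then
\[
\rho_k(\bx)=\frac1{\Delta(\bx)}\,\E\left[\prod_{i=1}^k|G_\bx'(x_i)|\prod_{i=0}^{k-1}f_i(\eta_i)\right].
\]
\end{corollary}

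\section{The $n$-point function and uniform coefficients}
As an illustration, take $k=n$. The cofactor $Q$ is then a constant $t$, and
\[
\rho_n(\bx)=\Delta(\bx)\int_\R|t|^nf(tW_\bx)\,dt.
\]
If $G$ is uniformly distributed in the unit ball $K$ of a norm $\|\cdot\|$ on $\cP_n$, only the range $|t|\leq1/\|W_\bx\|$ contributes, so
\[
\rho_n(\bx)=\frac{2}{(n+1)\vol K}\cdot\frac{\Delta(\bx)}{\|W_\bx\|^{n+1}}.
\]
This agrees with~\cite[Section~3]{GKZ16} for the cube and with~\cite[Theorem~5.3]{GKZ20} for weighted $l_p$-norms.

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}
Let $\mu_P(B)$ be the number of distinct zeros of $P\in\cP_m$ in a Borel set $B\subset\R$, with $\mu_0=0$. As is implicit in~\eqref{eq-def}, this is a Borel function of $P$.\footnote{For open $B$ and $r\geq1$, the set $\{P:\mu_P(B)\geq r\}$ is a projection of the $\sigma$-compact set $\{(P,y_1,\dots,y_r):P\neq0,\ y_1<\dots<y_r,\ y_i\in B,\ P(y_i)=0\}$, and so is $\sigma$-compact. Each $\mu_P$ is a finite measure, so Dynkin's lemma extends measurability to all Borel $B$.} All integrands below are nonnegative and Borel, so by Tonelli's theorem we may integrate in any order.

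\begin{lemma}[Dividing out one zero]\label{lem-one}
For $m\geq1$, a Borel set $B\subset\R$ and a Borel function $h:\cP_m\to[0,\infty)$,
\[
\int_{\cP_m}h(P)\,\mu_P(B)\,dP=\int_B\int_{\cP_{m-1}}h\big((z-x)Q\big)\,|Q(x)|\,dQ\,dx.
\]
\end{lemma}

\begin{proof}
Write $P=R-c$, where $R(z)=a_1z+\dots+a_mz^m$ and $c\in\R$. Fix $R\neq0$. The real zeros of $R'$ cut the line into finitely many open intervals, on each of which $R$ is strictly monotone. If $I$ is one of them, then $R-c$ has one zero in $B\cap I$ when $c\in R(B\cap I)$, and none otherwise. Hence the substitution $c=R(x)$ gives
\[
\int_\R h(R-c)\,\mu_{R-c}(B\cap I)\,dc=\int_{B\cap I}h\big(R-R(x)\big)\,|R'(x)|\,dx.
\]
Sum over $I$. The cut points can be ignored, since each is a zero of $R-c$ for only one value of $c$. Integrating over $R\neq0$, we get
\begin{equation}\label{eq-one}
\int_{\cP_m}h(P)\,\mu_P(B)\,dP=\int_B\int_{\R^m}h\big(R-R(x)\big)\,|R'(x)|\,da_1\dots da_m\,dx.
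\end{equation}

Now fix $x$ and write $R(z)-R(x)=(z-x)Q(z)$ with $Q(z)=\sum_{j=0}^{m-1}t_jz^j$. Then $R'(x)=Q(x)$, and
\[
a_m=t_{m-1},\qquad a_j=t_{j-1}-xt_j\quad(1\leq j<m).
\]
The map $(t_0,\dots,t_{m-1})\mapsto(a_1,\dots,a_m)$ translates each coordinate in turn by a multiple of the next one, so it is a bijection preserving Lebesgue measure. Replacing $da_1\dots da_m$ by $dQ$ in~\eqref{eq-one} proves the lemma.
\end{proof}

We now show by induction on $k\geq1$ that, for all $n\geq k$, all Borel functions $f:\cP_n\to[0,\infty)$, integrable or not, and all pairwise disjoint Borel sets $B_1,\dots,B_k$,
\begin{multline}\label{eq-ind}
\int_{\cP_n}f(P)\prod_{i=1}^k\mu_P(B_i)\,dP\\
=\int_{B_1\times\dots\times B_k}\Delta(\bx)\int_{\cP_{n-k}}f(W_\bx Q)\prod_{i=1}^k|Q(x_i)|\,dQ\,d\bx.
\end{multline}
When $f$ is the density of $G$, this is the assertion of the theorem.

The case $k=1$ is the lemma. For $k\geq2$, apply the lemma with $B=B_k$ and $h(P)=f(P)\prod_{i<k}\mu_P(B_i)$. By disjointness, a factor $z-x_k$ with $x_k\in B_k$ does not affect the number of zeros in $B_i$ for $i<k$. So the left-hand side of~\eqref{eq-ind} equals
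\[
\int_{B_k}\int_{\cP_{n-1}}g_{x_k}(S)\prod_{i<k}\mu_S(B_i)\,dS\,dx_k,
\qquad g_{x_k}(S)=f\big((z-x_k)S\big)\,|S(x_k)|.
\]
Put $\bx'=(x_1,\dots,x_{k-1})$. By the induction hypothesis for $g_{x_k}$, the inner integral is
\[
\int_{B_1\times\dots\times B_{k-1}}\Delta(\bx')\int_{\cP_{n-k}}g_{x_k}(W_{\bx'}Q)\prod_{i<k}|Q(x_i)|\,dQ\,d\bx'.
\]
Since
\[
g_{x_k}(W_{\bx'}Q)=f(W_\bx Q)\,|W_{\bx'}(x_k)|\,|Q(x_k)|
\quad\text{and}\quad
\Delta(\bx')\,|W_{\bx'}(x_k)|=\Delta(\bx),
\]
integration over $x_k\in B_k$ gives~\eqref{eq-ind}. \qed

\section{Proof of Corollary~\ref{cor-eta}}
Dividing $\sum_{j\geq k}\xi_jz^j$ by $W_\bx$ with remainder shows that $G_\bx$ exists, is unique, and equals $W_\bx Q$, where $Q\in\cP_{n-k}$ is the quotient. By~\eqref{eq-coef}, the linear map $(t_0,\dots,t_{n-k})\mapsto(a_k,\dots,a_n)$ is unitriangular. Hence the random polynomial $Q$ has density $\prod_{i\geq k}f_i(a_i)$, and $\eta_i=a_i$ for $i<k$. Also,
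\[
\prod_{i=1}^k|G_\bx'(x_i)|=\prod_{i=1}^k|W_\bx'(x_i)Q(x_i)|=\Delta(\bx)^2\prod_{i=1}^k|Q(x_i)|.
\]
The expectation in the corollary is therefore $\Delta(\bx)^2$ times the integral in~\eqref{eq-main}, as required. \qed

\end{document}
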